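# The metric structure of locally-uniformly non-branching manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Magnabosco and Schultz introduced locally-uniformly non-branching spaces as a setting for Brenier's theorem that needs no curvature bound. We ask whether their condition, like a curvature bound, controls the local geometry of the space. For topological manifolds the answer depends on the dimension. Every locally-uniformly non-branching geodesic surface is locally bi-Lipschitz to the plane, with charts given by differences of distances. In contrast, every closed smooth manifold of dimension $n\ge3$ carries such a distance in which all nonempty open sets have infinite packing dimension. It also carries a doubling one with no bi-Lipschitz chart anywhere.

## 1. Introduction

Existence theorems for optimal transport maps in metric spaces usually combine a non-branching hypothesis with some control on a reference measure, see [Gig, AR, CH]. In [LMS] the first ingredient takes a quantitative form. A Polish metric space $(\mathsf X,\mathsf d)$ is *locally-uniformly non-branching* if, whenever $y\ne z$ and $\mathsf d(x,y)=\mathsf d(x,z)$, there are $r,\rho>0$ with the following property. For all $x'\in B_r(x)$, $y'\in B_r(y)$ and $z'\in B_r(z)$, some constant-speed minimising geodesic $\gamma:[0,1]\to\mathsf X$ from $x'$ to $y'$ satisfies

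$$\liminf_{t\downarrow0}\frac{\mathsf d(\gamma(t),z')-\mathsf d(x',z')}{t}\ge-(1-\rho)\,\mathsf d(x',y').\tag{1}$$

By [LMS, Corollary 3.10], if such a space has a locally doubling measure $\mathfrak m$, then the quadratic Monge problem is uniquely solvable for sources $\mu\ll\mathfrak m$, provided the optimal cost is finite.

The examples in [LMS] are Alexandrov spaces and $C^1$ strictly convex norms on $\mathbb R^n$, and the condition is compared there to a lower curvature bound. A curvature bound, however, comes with a structure theory: an $n$-dimensional Alexandrov space is locally doubling and has bi-Lipschitz charts on a dense open set [BGP]. This suggests a question.

> *Does a locally-uniformly non-branching manifold have bi-Lipschitz charts?*

The criteria we know for such charts use information of a different kind. For surfaces, Fu [Fu] and Bonk–Lang [BL] assume integral curvature bounds, while Laakso [Laa] showed that Ahlfors regularity and linear local contractibility do not suffice. Fujioka and Gu [FG] recently built differentiable atlases on Busemann G-spaces. They use extendability of geodesics together with regularity assumptions on the distance, such as semiconcavity. Condition (1) gives neither of these, and its constants may degenerate as $y$ and $z$ approach $x$. In dimension two it is nevertheless enough, at every point.

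**Theorem 1.1.** Let $(\mathsf X,\mathsf d)$ be a geodesic, locally-uniformly non-branching space, and let $x_0$ have an open neighbourhood homeomorphic to $\mathbb R^2$. Then there are $y_1,y_2,y_3\in\mathsf X$ such that

$$\Phi(x)=\big(\mathsf d(x,y_1)-\mathsf d(x,y_3),\ \mathsf d(x,y_2)-\mathsf d(x,y_3)\big)$$

is a bi-Lipschitz homeomorphism from a neighbourhood of $x_0$ onto an open subset of $\mathbb R^2$.

In particular, on surfaces the doubling measure assumed in [LMS] always exists (Corollary 2.3). Our second result shows that Theorem 1.1 fails in every higher dimension, even if one assumes doubling and asks for a single chart.

**Theorem 1.2.** Let $M$ be a closed connected smooth manifold of dimension $n\ge3$. Each of the following holds for some geodesic, non-branching and locally-uniformly non-branching distance $\mathsf d$ inducing the topology of $M$.

* (a) Every nonempty open subset of $(M,\mathsf d)$ has infinite packing dimension.
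* (b) The space $(M,\mathsf d)$ is doubling, but none of its nonempty open subsets is bi-Lipschitz to a subset of $\mathbb R^n$.

In both cases $\mathsf d$ can be chosen uniformly close to any given Riemannian distance.

The spaces in (b) carry doubling measures by [VK], so they satisfy all the hypotheses of [LMS, Corollary 3.10].

Theorem 1.1 rests on the fact that two geodesic tripods with the same feet must cross. Crossing arguments for distance functions on discs appear in work of Ivanov [Iv1], and distance differences have been used as coordinates on Riemannian manifolds in [LS, Iv2].

For Theorem 1.2 we start from the fact that, in a product $\mathbb R\times Y$, the $\mathbb R$-component of the velocity of a geodesic is constant, however wild $Y$ is. We arrange that, near a chosen point, this one number determines up to a small error where a long minimising geodesic goes. To do so, we first confine such geodesics to finitely many thin beams. We then rearrange the beams by slowly twisting concentric spheres. The twisting is borrowed from Colding and Naber [CN], who used it to make angles oscillate in Ricci limit spaces.

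Our main topological tool is the following classical form of the non-planarity of $K_{3,3}$.

**Proposition 1.3** (van Kampen [vK])**.** For every continuous map from the graph $K_{3,3}$ to $\mathbb R^2$, two edges with no common vertex have intersecting images.

## 2. Proof of Theorem 1.1

In this section geodesics are minimising and have unit speed. Let $D\ni x_0$ be an open set homeomorphic to $\mathbb R^2$. Fix $R>0$ such that the closed ball $\overline B_{2R}(x_0)$ is a compact subset of $D$.

**Lemma 2.1.** There are distinct points $y_1,y_2,y_3$ at distance $R$ from $x_0$, and $\varepsilon>0$, with the following property. Let $x,x'\in B_\varepsilon(x_0)$. For $i=1,2,3$, let $\gamma_i$ be a geodesic from $x$ to $y_i$ and $\gamma_i'$ a geodesic from $x'$ to $y_i$. Then $\gamma_i$ meets $\gamma_j'$ for some $i\ne j$.

*Proof.* Let $\Omega$ be a component of the nonempty open set $D\setminus\overline B_R(x_0)$. Its boundary in $D$ consists of points at distance $R$ from $x_0$ and separates $\Omega$ from $x_0$. Finite sets do not separate the plane, so this boundary contains three distinct points $y_1,y_2,y_3$.

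Choose $\eta\in(0,R/2)$ with $4\eta<\mathsf d(y_i,y_j)$ for $i\neq j$, and fix $o\in\Omega$. Join $o$ to $y_j$ by a path $\alpha_j$ made of a path in $\Omega$ followed by a geodesic of length less than $\eta$. Take $\varepsilon<\eta$ so small that the three paths in $\Omega$ avoid $\overline B_{R+2\varepsilon}(x_0)$. This ball contains all the $\gamma_i$ and $\gamma_i'$.

Suppose that $q\in\gamma_i\cap\alpha_j$. Then $\mathsf d(q,y_j)<\eta$, so $\mathsf d(x,q)\ge R-\varepsilon-\eta$ and

$$\mathsf d(q,y_i)=\mathsf d(x,y_i)-\mathsf d(x,q)\le2\varepsilon+\eta.$$

Hence $\mathsf d(y_i,y_j)<4\eta$, which forces $i=j$. The same holds for $\gamma_i'$. The nine paths define a map of $K_{3,3}$ into $D$, with vertex classes $\{x,x',o\}$ and $\{y_1,y_2,y_3\}$. Proposition 1.3 gives the conclusion. ∎

Set $f_{ij}=\mathsf d(\cdot,y_i)-\mathsf d(\cdot,y_j)$. This function is non-increasing along every geodesic that ends at $y_i$. Condition (1) is infinitesimal, and the geodesic it provides may depend on $z'$. The next lemma removes both difficulties.

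**Lemma 2.2.** There are $\tau,c>0$ such that, for every $x\in B_\tau(x_0)$ and every $i$, some geodesic $\gamma$ from $x$ to $y_i$ satisfies

$$f_{ij}(\gamma(t))\le f_{ij}(x)-c\min\{t,\tau\}\qquad\text{for all $t$ and both }j\ne i.$$

*Proof.* Take $r<R$ and $\rho$ for which (1) holds for all the triples $(x_0,y_i,y_j)$, $i\neq j$. Fix $j\ne i$, and let $q\in\mathsf X$ and $h>0$ satisfy $\mathsf d(x_0,q)+h<r$. Consider the points $q'\in\overline B_h(q)$ such that

$$\mathsf d(q',y_i)=\mathsf d(q,y_i)-\mathsf d(q,q'),\qquad f_{ij}(q')\le f_{ij}(q)-\tfrac\rho2\,\mathsf d(q,q').$$

They form a compact set containing $q$. Choose $q'$ in it farthest from $q$. By (1), some geodesic from $q'$ to $y_i$ lowers $f_{ij}$ by at least $\rho t/2$ in time $t$, for all small $t$. Maximality therefore gives $\mathsf d(q,q')=h$.

Now let $\tau=r/4$ and $h=\tau/(2m)$. Starting from $x$, make $2m$ such steps, alternating between the two values of $j$, and then follow any geodesic to $y_i$. Each step lowers the distance to $y_i$ by its own length, so we obtain a geodesic $\gamma^m$. For both values of $j$,

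$$f_{ij}(\gamma^m(t))\le f_{ij}(x)-\tfrac\rho4\big(\min\{t,\tau\}-2h\big).$$

A subsequential limit as $m\to\infty$ proves the lemma with $c=\rho/4$. ∎

*Proof of Theorem 1.1.* We may assume $2\varepsilon\le\tau$. Given $x,x'\in B_\varepsilon(x_0)$, take the geodesics $\gamma_i,\gamma_i'$ provided by Lemma 2.2. By Lemma 2.1 there is a point $q=\gamma_i(t)=\gamma'_j(t')$ with $i\ne j$. Since $f_{ji}=-f_{ij}$,

$$f_{ij}(x')+c\min\{t',\tau\}\le f_{ij}(q)\le f_{ij}(x)-c\min\{t,\tau\}.$$

As $\mathsf d(x,x')\le\min\{t+t',\tau\}$, it follows that

$$c\,\mathsf d(x,x')\le f_{ij}(x)-f_{ij}(x')\le\sqrt2\,|\Phi(x)-\Phi(x')|.$$

The map $\Phi$ is Lipschitz, and $\Phi(B_\varepsilon(x_0))$ is open by invariance of domain. ∎

Thus the Hausdorff measure $\mathcal H^2$ is locally Ahlfors regular on such a surface, and [LMS, Corollary 3.10] applies with $\mathfrak m=\mathcal H^2$.

**Corollary 2.3.** Let $\mathsf X$ be a geodesic, locally-uniformly non-branching surface without boundary. If $\mu,\nu\in\mathscr P_2(\mathsf X)$ and $\mu\ll\mathcal H^2$, then the optimal plan for the cost $\mathsf d^2$ is unique and is induced by a map.

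## 3. Proof of Theorem 1.2

The distance will be a uniform limit of smooth Riemannian distances. In this section Riemannian geodesics have unit speed, and we say so when they minimise. We first introduce the property that is preserved along the sequence.

Let $g$ be a smooth metric on $M$, with distance $\mathsf d_g$. For a unit vector $v$, let $\gamma_v$ be its geodesic and $\operatorname{cut}(v)$ the last time up to which $\gamma_v$ minimises. For $v,w$ in the same unit sphere $S_xM$, put

$$\Delta_g(v,w)=\max\big\{\mathsf d_g(\gamma_v(t),\gamma_w(t)):0\le t\le\min\{\operatorname{cut}(v),\operatorname{cut}(w)\}\big\}.$$

The cut time is continuous, so $\Delta_g$ is continuous in $(x,v,w)$. It vanishes when $v=w$.

**Definition 3.1.** A *gauge* is a non-decreasing $1$-Lipschitz function $\sigma:[0,\infty)\to\mathbb R$ with $\sigma(0)\le0$. A point $x$ is *$\sigma$-sortable* for $g$ if there are a vector $e\in S_xM$ and, for each $v\in S_xM$, a continuous path $H_v:[0,1]\to S_xM$ starting at $v$, such that for all $v,w$

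$$\min_t|H_v(t)-H_w(t)|\ge\sigma(\Delta_g(v,w)),\qquad|\langle H_v(1)-H_w(1),e\rangle|\ge\sigma(\Delta_g(v,w)).\tag{2}$$

No continuity in $v$ is required. The metric $g$ is $\sigma$-sortable if every point is.

In words, the directions can be moved, while keeping them apart, until a single coordinate distinguishes them. Every metric is $0$-sortable.

**Proposition 3.2.** Let $g_k$ be $\sigma_k$-sortable, with $\liminf_k\sigma_k(\delta)>0$ for every $\delta>0$. If $\mathsf d_k=\mathsf d_{g_k}$ converges uniformly to a distance $\mathsf d$, then $(M,\mathsf d)$ is geodesic and locally-uniformly non-branching.

*Proof.* The distance $\mathsf d$ is continuous and $M$ is compact, so $\mathsf d$ induces the topology of $M$. By Arzelà–Ascoli, minimising geodesics for $g_k$ subconverge to minimising geodesics for $\mathsf d$.

Let $\mathsf d(x,y)=\mathsf d(x,z)$ and $\mathsf d(y,z)=2\delta>0$. Put $r=\delta/10$, and choose $a\in(0,1)$ with $\sigma_k(\delta)\ge a$ for large $k$. Take $x',y',z'$ in the $r$-balls about $x,y,z$, and let $\gamma_k$ minimise from $x'$ to $y'$ for $g_k$. For $t\le r/2$, set $q=\gamma_k(t)$, and let $w$ be the initial velocity of any minimising geodesic from $q$ to $z'$. Compare the two geodesics from $q$ at the time when the shorter one ends. For large $k$ this gives

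$$\Delta_{g_k}(\dot\gamma_k(t),w)\ge\mathsf d_k(y',z')-|\mathsf d_k(q,y')-\mathsf d_k(q,z')|\ge2\delta-8r-o(1)\ge\delta.$$

By (2) at time zero, $|\dot\gamma_k(t)-w|\ge a$, so $\langle\dot\gamma_k(t),w\rangle\le1-a^2/2$. Integrating the first variation formula,

$$\mathsf d_k(\gamma_k(t),z')-\mathsf d_k(x',z')\ge-(1-a^2/2)\,t\qquad(0\le t\le r/2).$$

This passes to the limit and yields (1) with $\rho=a^2/2$. ∎

The next two lemmas show that sortability is stable, and that a gauge can be made positive at any given scale at a small price.

**Lemma 3.3.** Suppose that $\mathsf d_{g_j}\to\mathsf d_g$ uniformly, $x_j\to x$, and $g_j\to g$ in $C^1$ near $x$. If $x$ is $\sigma$-sortable for $g$ and $\varepsilon>0$, then $x_j$ is $(\sigma-\varepsilon)$-sortable for $g_j$ when $j$ is large.

*Proof.* Choose linear isometries $I_j:(T_{x_j}M,g_j)\to(T_xM,g)$ converging to the identity. It suffices to show that, for large $j$,

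$$\Delta_{g_j}(v,w)\le\Delta_g(I_jv,I_jw)+\varepsilon\qquad\text{for all }v,w,$$

since the paths at $x$ can then be pulled back by $I_j$. Suppose that $v_j,w_j$ violate this along a subsequence, and let the time $t_j\ge\varepsilon/2$ realise $\Delta_{g_j}(v_j,w_j)$. The two geodesics on $[0,t_j]$ subconverge uniformly to minimising geodesics $\gamma_v,\gamma_w$ for $g$. By the geodesic equation, the convergence is $C^1$ near time zero. Thus $I_jv_j\to v$, $I_jw_j\to w$ and $\lim\Delta_{g_j}(v_j,w_j)\le\Delta_g(v,w)$. This contradicts the continuity of $\Delta_g$. ∎

We shall use *general position* in $S^{n-1}$, which has dimension at least two. Finitely many paths with distinct initial points can be uniformly approximated by smooth paths with the same initial points, which are pairwise distinct at each time and have distinct final $e$-coordinates.

**Lemma 3.4.** Let $g$ be $\sigma$-sortable and $\varepsilon,\delta>0$. Then $g$ is $\sigma'$-sortable for a gauge $\sigma'\ge\sigma-4\varepsilon$ with $\sigma'(\delta)>0$.

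*Proof.* Fix $x$, and let $a>0$ be such that $\Delta_g(v,w)\ge\delta/4$ implies $|v-w|\ge a$. Take $\eta\le\min\{\varepsilon,a/4,1\}$ such that moving both arguments by at most $\eta$ changes $\Delta_g$ by at most $\varepsilon$. Choose a finite $\eta$-net $\{\theta_i\}$ of $S_xM$. Perturb the paths $H_{\theta_i}$ by at most $\varepsilon$ into general position.

Assign a new path to each $v$: first the short arc to a nearest $\theta_i$, then the perturbed path of $\theta_i$. Both left-hand sides in (2) are now at least $\sigma(\Delta_g(v,w))-3\varepsilon$. If $\Delta_g(v,w)\ge\delta/4$, the two arcs stay $a/2$ apart and end at different net points. In that case both left-hand sides are also at least some $b_x>0$, independent of $v$ and $w$.

For $x'$ near $x$, a linear isometry identifies $S_{x'}M$ with $S_xM$ and changes $\Delta_g$ by at most $\min\{\varepsilon,\delta/4\}$. Cover $M$ by finitely many such neighbourhoods, and let $b$ be the least of the corresponding $b_x$. Then

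$$\sigma'(t)=\max\big\{\sigma(t)-4\varepsilon,\ \min\{b,(t-\delta/2)_+\}\big\}$$

has the required properties. ∎

To keep track of doubling, we use the following quantity. For $K\geq2$, let $\kappa_K(\mathsf d)$ be the supremum, over all $K$-point sets, of the least mutual distance divided by the diameter. A doubling space has $\kappa_K\to0$ as $K\to\infty$, at a rate depending only on the doubling constant. Conversely, $\kappa_K<1/4$ implies doubling, because an $r/2$-separated subset of an $r$-ball then has fewer than $K$ points.

All our modifications of the metric will be of the following kind. Balls written without a centre are Euclidean balls about the origin.

**Definition 3.5.** A *model* is a smooth metric $h$ on $\mathbb R^n$ which is Euclidean outside $B_2$ and gives $\overline B_2$ diameter at most $10$. Let $\eta\in(0,1)$.

* The model is *$\eta$-straight* if it is $2$-bi-Lipschitz to the Euclidean metric, and $|h_x^{1/2}v-u|\le\eta$ whenever a minimising geodesic starts at $x$ with velocity $v$ and ends outside $B_2$ with velocity $u$.
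* The model is an *$\eta$-tube along $e\in S^{n-1}$* if the constant field $e$ has unit length for $h$, and $h(\dot\gamma,e)$ varies by at most $\eta$ along every minimising geodesic $\gamma$.

Suppose that $g$ is flat near $p$, and identify a small closed ball about $p$ with $\overline B_{R_0}\subset\mathbb R^n$. To *insert $h$ at scale $s<R_0/3$* means to replace $g_x$ by $h_{x/s}$ on this ball.

A model sufficiently $C^1$-close to the Euclidean metric is $\eta$-straight. Indeed, its Christoffel symbols are small, and a minimising geodesic spends time at most $10$ in $\overline B_2$.

After an insertion, let $v$ be a unit vector at a point of $B_{R_0}$. Call $v$ *outgoing* if $\gamma_v$ reaches $\partial B_{R_0}$ and minimises until it first does so. Denote its velocity at that moment by $u(v)\in S^{n-1}$. This initial arc also minimises in the rescaled model, since projection onto $\overline B_{R_0}$ does not increase length there. We regard $u(v)$ as a unit vector at $p$ for the old metric $g$.

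**Lemma 3.6.** Let $g$ be $\sigma$-sortable and flat near $p$, and fix $\varepsilon>0$ and $K$. There are $R_0>R_1>0$ and $s_0>0$ such that inserting *any* model $h$ at any scale $s<s_0$ gives a metric $g'$ with the following properties.

1. We have $|\mathsf d_{g'}-\mathsf d_g|\le10s$, and on $\overline B_{2s}$ the distance $\mathsf d_{g'}$ is that of the rescaled model. Moreover, $\kappa_K(\mathsf d_{g'})\le\max\{\kappa_K(\mathsf d_g),\kappa_K(\mathsf d_h)\}+\varepsilon$.
2. Every point outside $B_{R_1}$ is $(\sigma-\varepsilon)$-sortable for $g'$.
3. If $v,w$ are based at $x\in B_{R_1}$ and $\Delta_{g'}(v,w)>\varepsilon$, then both are outgoing and
$$\Delta_{g'}(v,w)\le\Delta_g(u(v),u(w))+\varepsilon.$$
4. If $h$ is $\eta$-straight and $p$ is $\tilde\sigma$-sortable for $g$, then every $x\in B_{R_1}$ is $(\tilde\sigma-\varepsilon-2\eta)$-sortable for $g'$.

*Proof.* Fix a sufficiently small $R_0<\varepsilon/8$.

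*Item 1.* Replacing the part of a curve between its first and last visits to $\overline B_{2s}$ gives the first bound. For small $s$, consider a set of $\mathsf d_{g'}$-diameter less than $R_0/8$. If it lies in $B_{R_0/2}$, its distances are those of the rescaled model. Otherwise they are those of $g$. For sets of larger diameter, the ratio defining $\kappa_K$ changes by $O(s/R_0)$.

*Item 3.* Both cut times exceed $\varepsilon/2$, which exceeds the diameter of $\overline B_{R_0}$ for small $s$. So $v$ and $w$ are outgoing. If no choice of $R_1,s_0$ gave the inequality, there would be counterexamples $h_j,v_j,w_j$ with $x_j\to p$ and $s_j\to0$. Follow the geodesics up to the time realising $\Delta_{g_j'}(v_j,w_j)$. By item 1 they subconverge uniformly to $g$-minimising geodesics from $p$, with initial velocities $u,u'$, and

$$\lim\Delta_{g'_j}(v_j,w_j)\le\Delta_g(u,u').$$

For large $j$, the geodesics are straight segments from time $R_0/2$ until they reach $\partial B_{R_0}$. Hence $u(v_j)\to u$ and $u(w_j)\to u'$, which contradicts the continuity of $\Delta_g$.

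*Item 2.* Now $R_1$ is fixed. Counterexamples with $s_j\to0$ would accumulate at a point $x\ne p$, contradicting Lemma 3.3.

*Item 4.* Identify $S_xM$ with $S^{n-1}$ by $h_{x/s}^{1/2}$. Move each outgoing $v$ to $u(v)$ along the short arc, and then along the path $H_{u(v)}$ given at $p$. Keep the other vectors still. If $\Delta_{g'}(v,w)>\varepsilon$, item 3 gives (2) with the stated gauge. If $\Delta_{g'}(v,w)\le\varepsilon$, the required lower bound is non-positive. ∎

We call $\varepsilon$ the *tolerance* of the insertion. The first model we need confines long minimising geodesics to thin beams.

**Lemma 3.7.** For every $\eta\in(0,1)$ there are an $\eta$-straight model, Euclidean on $B_1$, and finitely many disjoint closed caps $D_i\subset S^{n-1}$ of radius at most $\eta$, with the following property. Every minimising geodesic from $0$ to $\partial B_3$ has initial velocity in $\bigcup_iD_i$.

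*Proof.* We use the chordal distance on the sphere. Let $\Theta=\{\theta_i\}$ be a maximal $\ell$-separated set, and let $D_i$ be the cap of radius $\ell/3$ about $\theta_i$. Given $b>0$, mollify $(b\operatorname{dist}(\cdot,\Theta)-\ell^2/2)_+$ to get a smooth $q\ge0$ with

$$|\nabla q|\le2b,\qquad b\operatorname{dist}(\cdot,\Theta)-\ell^2\le q\le b\operatorname{dist}(\cdot,\Theta).$$

Fix a smooth $\beta\ge0$ supported in $(1,2)$ with $\int\beta=1$. In polar coordinates $x=r\theta$, set

$$h=(1+\beta(r)q(\theta))^2|dx|^2.$$

Fix $b$ so small that $h$ is an $\eta$-straight model for all $\ell\le1$. We show that any sufficiently small $\ell$ works. The implicit constants below may depend on $b$.

Let $\gamma$ minimise from $0$ to $3\theta$, with initial velocity $v$. Choose $i$ with $|\theta-\theta_i|\le\ell$. The broken line through $2\theta_i$ has length at most $3+3\ell^2$. On the other hand, the length of $\gamma$ is at least $\int(1+\beta q)|\dot r|$. Hence $\gamma$ contains a point $r_*\theta_*$ with $r_*\in[1,2]$ and $q(\theta_*)\le3\ell^2$. It follows that $|\theta_*-\theta_j|=O(\ell^2)$ for some $j$.

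Join $0$ to $r_*\theta_*$ by the broken line through $(r_*-\ell)\theta_j$. On its first segment $q=0$. Its second segment has Euclidean length $\ell+O(\ell^3)$, and $q=O(\ell^2)$ there. Since $\gamma$ is radial in $B_1$,

$$1+|r_*\theta_*-v|\le\mathsf d_h(0,r_*\theta_*)\le r_*+O(\ell^3).$$

The identity $|r_*\theta_*-v|^2=(r_*-1)^2+r_*|\theta_*-v|^2$ now gives $|\theta_*-v|^2=O(\ell^3)$. Therefore $|v-\theta_j|=O(\ell^{3/2})$, which is less than $\ell/3$ for small $\ell$. ∎

The next models carry the bad geometry.

**Lemma 3.8.** Let $\varepsilon\in(0,1)$ and $e\in S^{n-1}$.

* (a) For every $N\ge2$, some $\varepsilon$-tube along $e$ contains $N$ points of $B_1$ with mutual distances at least $\varepsilon/(360\log N)$.
* (b) There are $K_n,C_n$, depending only on $n$, such that the following holds for every $k$. Some $\varepsilon$-tube along $e$, with $\kappa_{K_n}\le1/8$, contains a closed metric ball $\overline B_{kr}(x)\subset B_1$ which is covered by $C_nk^2$ open balls of radius $r$, where $r<k^{-2}$.

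*Proof.* Use orthogonal coordinates $(\zeta,\xi)\in\mathbb R\times\mathbb R^{n-1}$ with $e=\partial_\zeta$, and consider

$$h=d\zeta^2+\lambda(\zeta,\xi)^2|d\xi|^2,$$

where $\lambda\ge1$, and $\lambda=1$ outside $[-L,L]\times B_8$. Suppose that any two points of each slice $\{\zeta\}\times\overline B_8$ are at distance at most $C_0$. Then two points of the cylinder $Z=\mathbb R\times\overline B_8$ are at distance at most $|\zeta-\zeta'|+C_0$. Consequently

$$|x-x'|\le\mathsf d_h(x,x')\le|x-x'|+C_0\qquad\text{for all }x,x'.\tag{3}$$

For the same reason, a minimising geodesic satisfies $\int(1-|\dot\zeta|)\le C_0$ between its first and last visits to $Z$. The geodesic equation gives $\ddot\zeta=(\partial_\zeta\log\lambda)(1-\dot\zeta^2)$. Thus $\dot\zeta=h(\dot\gamma,e)$ varies by at most

$$2C_0\sup|\partial_\zeta\log\lambda|.\tag{4}$$

If (4) is at most $\varepsilon$ and $L\ge\max\{8,C_0\}$, then shrinking by the factor $L$ produces an $\varepsilon$-tube.

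We fix two smooth cut-offs with values in $[0,1]$. The first, $\chi$, equals $1$ on $[-\frac12,\frac12]$, is supported in $(-1,1)$ and has $|\chi'|\le3$. The second, $\psi$, equals $1$ on $B_1\subset\mathbb R^{n-1}$ and is supported in $B_2$.

(a) Let $\xi^i=(5i/N,0,\dots,0)$, and take

$$\log\lambda=(\log N)\,\chi(\zeta/L)\sum_{i=1}^N\psi\big(N(\xi-\xi^i)\big),\qquad L=360\,\varepsilon^{-1}\log N.$$

A line parallel to the $\xi_2$-axis meets at most one of the balls $B_{2/N}(\xi^i)$, and crossing it costs length at most $4$. Joining points through the hyperplane $\{\xi_2=8\}$ shows that $C_0=60$ is admissible. So (4) is at most $\varepsilon$. A curve from $(0,\xi^i)$ needs length at least $1$ to leave $[-L/2,L/2]\times B_{1/N}(\xi^i)$. After shrinking, these $N$ points are therefore $1/L$-separated.

(b) For $A\ge0$, put

$$\lambda_A(\xi)^2=1+\frac{\psi(\xi)A}{1+A|\xi|^2}.$$

Up to absolute constants, $\lambda_A$ is comparable to $\max\{1,\min\{\sqrt A,1/|\xi|\}\}$. So $\lambda_A^2|d\xi|^2$ is uniformly bi-Lipschitz to $\mathbb R^{n-1}$ with its unit ball replaced by a capped cylinder $S^{n-2}\times[0,\frac12\log_+A]$. These spaces, and their products with $\mathbb R$, are uniformly doubling.

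Take $A=\exp(2T)\chi(\zeta/L)$, with $T$ large in terms of $k$. We may choose $C_0$ independent of $L$, while $\sup|\partial_\zeta\log\lambda|\to0$ as $L\to\infty$. For large $L$, (4) is at most $\varepsilon$, and on every slab of width $1000C_0$ the metric is $2$-bi-Lipschitz to one of the products above. This controls the ratio defining $\kappa_K$ for sets of diameter at most $100C_0$. For larger sets, (3) bounds it by $\kappa_K(\mathbb R^n)+1/100$. Hence $\kappa_{K_n}\le1/8$ for some $K_n$.

Finally, take $x$ with $\zeta=0$, halfway along the cylinder. The ball of radius $k$ about $x$ lies in a region uniformly bi-Lipschitz to $S^{n-2}\times[-Ck,Ck]^2$, so $C_nk^2$ unit balls cover it. Shrinking gives the claim with $r=1/L$, for $L$ large. ∎

Consider the following properties of an open set $U$ and a distance on $M$.

* $(A_k)$ For some $r<1/k$, the set $U$ contains more than $r^{-k}$ points with mutual distances greater than $r$.
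* $(B_k)$ For some $x\in U$ and $r<k^{-2}$, the closed ball $\overline B_{kr}(x)$ is covered by $C_nk^2$ open balls of radius $r$.

By compactness, both persist under sufficiently small uniform perturbations of the distance. Enlarge $K_n$ so that all straight models also satisfy $\kappa_{K_n}\le1/8$, and fix $K\ge K_n$. Note that $\kappa_K$ is non-increasing in $K$.

**Proposition 3.9.** Let $g$ be $\sigma$-sortable, $U\ne\emptyset$ open, $k\in\mathbb N$ and $\varepsilon_0>0$. There is a $(\sigma-\varepsilon_0)$-sortable metric $g'$, with $|\mathsf d_{g'}-\mathsf d_g|\le\varepsilon_0$, for which $U$ satisfies $(A_k)$. The same holds for $(B_k)$, and in that case we may also require

$$\kappa_K(\mathsf d_{g'})\le\max\{\kappa_K(\mathsf d_g),1/8\}+\varepsilon_0.$$

*Proof.* Fix $p\in U$. Cutting off in normal coordinates makes $g$ flat near $p$ by an arbitrarily $C^1$-small change. By Lemma 3.3 and compactness, this costs arbitrarily little in the gauge. It also changes $\mathsf d_g$ and $\kappa_K$ arbitrarily little. So we assume that $g$ is flat near $p$. Let $H_v$ and $e$ be as in (2) at $p$, and let $\varepsilon\in(0,1)$ satisfy $12\varepsilon\le\varepsilon_0$.

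**Step 1: forming the beams.** Choose $\eta<\varepsilon$ such that moving both arguments by at most $2\eta$ changes $\Delta_g$ at $p$ by at most $\varepsilon$. Insert the model of Lemma 3.7 with tolerance $\varepsilon$. By Lemma 3.6, the resulting metric $g_1$ is $(\sigma-3\varepsilon)$-sortable. Moreover, if $v,w$ are based at $p$ and $\Delta_{g_1}(v,w)>\varepsilon$, then $v\in D_i$ and $w\in D_j$ for some $i,j$, and

$$\Delta_{g_1}(v,w)\le\Delta_g(\theta_i,\theta_j)+2\varepsilon,\tag{5}$$

where $\theta_i$ is the centre of $D_i$.

Perturb the paths $H_{\theta_i}$ by at most $\varepsilon$ into general position, and extend them to a smooth isotopy of $S^{n-1}$. Under this isotopy, a sufficiently small cap $D_i'\subset D_i$ about $\theta_i$ stays within $2\varepsilon$ of $H_{\theta_i}$. Precede it by an isotopy that shrinks each $D_i$ into $D_i'$ within $D_i$.

We obtain a smooth isotopy $(\varphi_t)_{t\in[0,1]}$ with $\varphi_0=\mathrm{id}$ and the following property. For every $t$ there is $t'$, equal to $1$ when $t=1$, such that each $\varphi_t(D_i)$ lies within $2\varepsilon$ of $H_{\theta_i}(t')$. By (2) and (5),

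$$\min_t|\varphi_tv-\varphi_tw|\ge\sigma(\Delta_{g_1}(v,w))-6\varepsilon,\qquad|\langle\varphi_1v-\varphi_1w,e\rangle|\ge\sigma(\Delta_{g_1}(v,w))-6\varepsilon.\tag{6}$$

This holds for all $v,w$ at $p$, because the right-hand side is negative when $\Delta_{g_1}(v,w)\le\varepsilon$.

**Step 2: sorting the beams.** Let $W_t$ be the vector field generating $\varphi_t$. Fix a smooth $\omega:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $a=1,\dots,m$, put $\tau_a(r)=(a-\omega(r))/m$ and define, in polar coordinates,

$$h_a=dr^2+r^2\big|d\theta-\tau_a'(r)W_{\tau_a(r)}(\theta)\,dr\big|^2.$$

These metrics are Euclidean for $r\le1$ and for $r\ge2$. As $m\to\infty$ they tend to the Euclidean metric in $C^1$, uniformly in $a$. Fix $m$ such that they are all $\varepsilon$-straight models. For $h_a$, the distance from the origin is $r$, and the geodesics from the origin are the curves $r\mapsto r\,\varphi_{\tau_a(r)}(v)$.

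Insert $h_1,\dots,h_m$ at $p$, one after another, each with tolerance $\varepsilon/m$. Suppose the $a$-th insertion is made at scale $s_a$. It leaves the distance from $p$ unchanged. The new geodesic with velocity $\varphi_{a/m}(v)$ has the same cut time as the old geodesic with velocity $\varphi_{(a-1)/m}(v)$, and the two agree from time $2s_a$ up to that cut time. So the corresponding values of $\Delta$ differ by at most $10s_a$.

Choose the scales with $\sum10s_a\le\varepsilon$. By (6), after each insertion the point $p$ is $(\sigma-7\varepsilon)$-sortable, using the remaining part of the isotopy as paths. By Lemma 3.6(4), each insertion therefore leaves the points of its ball $B_{R_1}$ $(\sigma-10\varepsilon)$-sortable. By Lemma 3.6(2), the other points lose at most $\varepsilon/m$. By induction, the metric after $a$ insertions is $(\sigma-10\varepsilon-a\varepsilon/m)$-sortable.

The final metric $g_2$ is thus $(\sigma-11\varepsilon)$-sortable, and (6) gives

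$$|\langle v-w,e\rangle|\ge\sigma(\Delta_{g_2}(v,w))-7\varepsilon\qquad\text{for all }v,w\in S_pM.\tag{7}$$

**Step 3: inserting a tube.** Insert any $\varepsilon$-tube along $e$ with tolerance $\varepsilon$, and call the result $g'$. Points outside $B_{R_1}$ are $(\sigma-12\varepsilon)$-sortable. Let $v,w$ be based at $x\in B_{R_1}$, with $\Delta_{g'}(v,w)>\varepsilon$. The tube property, (7) and Lemma 3.6(3) give

$$|g'(v-w,e)|\ge|\langle u(v)-u(w),e\rangle|-2\varepsilon\ge\sigma(\Delta_{g'}(v,w))-10\varepsilon.$$

So constant paths show that $x$ is $(\sigma-10\varepsilon)$-sortable. Hence $g'$ is $(\sigma-\varepsilon_0)$-sortable.

Take all scales so small that the modifications lie in $U$ and change distances by at most $\varepsilon_0$ in total. The last scale $s<1$ can be fixed *before* the tube is chosen, because Lemma 3.6 is uniform in the model. The tube of Lemma 3.8(a) then gives $N$ points with mutual distances at least $s\varepsilon/(360\log N)$, which yields $(A_k)$ for large $N$. The tube of Lemma 3.8(b) gives $(B_k)$. In that case the bound on $\kappa_K$ follows from Lemma 3.6(1), since the tolerances add up to $3\varepsilon$. ∎

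*Proof of Theorem 1.2.* Let $(U_k)$ list a countable base of nonempty open sets, with each member repeated infinitely often. Start from any smooth metric $g_0$ and $\sigma_0=0$. Choose $K\ge K_n$ with $\kappa_K(\mathsf d_0)\le1/8$.

At stage $k$, choose $\varepsilon_k>0$ and apply Proposition 3.9, followed by Lemma 3.4. This gives a $\sigma_k$-sortable metric $g_k$ with

$$|\mathsf d_k-\mathsf d_{k-1}|\le\varepsilon_k,\qquad\sigma_k\ge\sigma_{k-1}-\varepsilon_k,\qquad\sigma_k(1/k)>0.$$

In case (a) we make $U_k$ satisfy $(A_k)$. In case (b) we make it satisfy $(B_k)$, and keep $\kappa_K(\mathsf d_k)<1/5$.

The following conditions on a continuous pseudo-distance $\mathsf d$ hold for $\mathsf d_k$. By compactness, they are open under uniform convergence.

* The set $U_k$ satisfies $(A_k)$, respectively $(B_k)$.
* We have $\mathsf d(x,y)>0$ whenever $\mathsf d_0(x,y)\ge1/k$.
* There are no $x,w,y,z$ with $\mathsf d(x,w)\ge1/k$, $\mathsf d(y,z)\ge1/k$ and
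$$\mathsf d(x,y)=\mathsf d(x,z)=\mathsf d(x,w)+\mathsf d(w,y)=\mathsf d(x,w)+\mathsf d(w,z).$$

Let the $\varepsilon_k$ decrease so fast that the uniform limit $\mathsf d$ satisfies these conditions for every $k$, and that $\sum_{j>k}\varepsilon_j<\sigma_k(1/k)/2$. Then $\mathsf d$ is a non-branching distance, as close to $\mathsf d_0$ as we wish. Since $\sigma_j(1/k)\ge\sigma_k(1/k)/2$ for $j\ge k$, Proposition 3.2 shows that it is geodesic and locally-uniformly non-branching.

In case (a), every nonempty open set satisfies $(A_k)$ for infinitely many $k$, so its upper box dimension is infinite. If it is covered by countably many sets, Baire's theorem shows that the closure of one of them has interior. That set has infinite upper box dimension too. Hence the packing dimension is infinite.

In case (b), we have $\kappa_K(\mathsf d)\le1/5$, so $\mathsf d$ is doubling. Suppose that $F:U\to\mathbb R^n$ is a bi-Lipschitz embedding of a nonempty open set. Its image is open by invariance of domain. Take a member $U'$ of the base whose closure lies in $U$. For $x\in U'$ and small $kr$, the image of $\overline B_{kr}(x)$ contains a Euclidean ball of radius comparable to $kr$. Covering $\overline B_{kr}(x)$ therefore needs at least $ck^n$ balls of radius $r$, with $c>0$ independent of $x,k,r$. Since $n\ge3$, this contradicts the fact that $U'$ satisfies $(B_k)$ for infinitely many $k$. ∎

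**Remark 3.10.** Each stage is performed at a scale far below the previous one. For this reason the proof gives no lower bound beyond $n$ for the *Hausdorff* dimension. We do not know whether a locally-uniformly non-branching $n$-manifold, $n\ge3$, can have Hausdorff dimension greater than $n$.
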